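\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcounter{example}[section]
\renewcommand{\theexample}{\arabic{section}.\arabic{example}}
\newenvironment{example}{\par\medskip\noindent\refstepcounter{example}{\bf Example \theexample}\ }{\par\medskip}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill\rule{1ex}{1ex}\par\medskip}
\newcommand{\E}{\mathrm{E}}
\newcommand{\oS}{\mathsf{S}}
\newcommand{\oB}{\mathsf{B}}
\newcommand{\hU}{\hat U}
\newcommand{\hD}{\hat D}
\newcommand{\hV}{\hat V}
\newcommand{\cD}{\check D}

\begin{document}
\title{Birth and death formulas for the Gn/Gn/1 queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the single server queue in which the inter-arrival distribution, the service distribution and the speeds of both clocks depend on the queue length. Neither distribution need be exponential, and the load need not be close to one. We assume a bounded ratio of speeds and uniform light tail, Cram\'er, smoothness and non-degeneracy conditions. We show that the steady state probabilities follow an explicit product of local factors, with an error governed by the sum of the \emph{squares} of the changes in the data from each queue length to the next. We also estimate the conditional residual distributions and the common rate of up and down segments in the rate balance principle. When the changes are square summable, the birth and death series tests, applied to this product, are necessary and sufficient for recurrence and for stability. The quadratic error is optimal: in the G/Mn/1 queue with non-Poisson arrivals, no product of smooth local factors has an error of smaller order.
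\end{abstract}

\section{Introduction}

In a birth and death process, the product $\prod_{k\le n}\lambda_k/\mu_k$ gives the steady state probabilities, decides recurrence and stability, and determines how often an interval of states is crossed. Oz, Adan and Haviv \cite{OAH} showed that part of this structure survives without the Markov property. Their rate balance principle (RBP) says that up and down path segments between two sets of states occur at the same rate. Applied to two-step transitions, it yields birth and death like equations for the Mn/Gn/1 and G/Mn/1 queues; see also \cite{Ker,AB} for the former. These equations need one exponential clock. Their coefficients come from a nonlinear recursion on residual distributions, which for G/Mn/1 has in general no known starting point.

Here we remove the exponential clock. To each queue length $n$ we attach a number $\sigma_n$, the Cram\'er decay rate of the GI/G/1 queue having the data of that queue length, and two explicit corrections $\Omega_n$ and $\gamma_n$. Put
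\begin{equation}\label{pn}
p_n=\frac1{\Omega_n}\prod_{k=1}^n\sigma_k\prod_{k=1}^{n-1}e^{\gamma_k}.
\end{equation}
Let $a_n$ be the mean number of arrivals per busy period who find $n$ customers, and let $\Delta_k$ be the distance between the data at queue lengths $k$ and $k+1$. Assume the light tail and regularity conditions (A1)--(A4) below, which include a bounded ratio of speeds. Our main result is that, for a recurrent queue,
\begin{equation}\label{main}
\Big|\log\frac{a_n}{p_n}\Big|\le C\Big(1+\sum_{k\le n}\Delta_k^2\Big).
\end{equation}
A finer form of this bound is asymptotically exact when the data vary slowly. No scaling is involved, and the queue may pass between underload and overload any number of times. If $\sum\Delta_k^2<\infty$, we show that the queue is recurrent exactly when $\sum1/p_n=\infty$. It is then stable exactly when $\sum p_n/\mu_n<\infty$, where $\mu_n$ is the service speed.

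The closest work with two general clocks is that of Miyazawa \cite{Miy}, Atar and Miyazawa \cite{AM}, and Kobayashi, Miyazawa and Sakuma \cite{KMS}. It concerns diffusion limits at critical load, a setting that needs much less of the tails than we assume. Recurrence criteria and tail asymptotics are known for real valued Markov chains whose drift tends to zero or whose jump law converges \cite{DKW}. Recurrence criteria are also known for walks on a half-strip with finitely many phases and drifts of Lamperti type \cite{GW,LW}. For related models with slowly varying data, WKB expansions have been derived formally \cite{NC,VA}. In spirit, \eqref{main} belongs with the asymptotic theory of perturbed finite systems of difference equations \cite{BL}. Our system is infinite dimensional, and its two leading roots merge wherever the load crosses one. Two-step transitions supply the positivity that carries the argument through such points.

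Section~\ref{model} defines the model and Section~\ref{prelim} collects facts about a single queue length. Section~\ref{tst} derives an exact recursion, and Section~\ref{resid} estimates the residual distributions in it. The product formula is proved in Section~\ref{prod}. Section~\ref{seg} evaluates the rates that the RBP equates and deduces the stability test. Section~\ref{gm} shows that the quadratic error cannot be improved, and Section~\ref{summ} summarizes.

\section{The Gn/Gn/1 queueing model}\label{model}

We call the number of customers in the system the \emph{level}. At level $n$, the residual inter-arrival amount $x$ decreases at speed $\lambda_n>0$. If $n\ge1$, the residual service amount $y$ decreases at speed $\mu_n>0$. A customer arrives when $x$ reaches zero, and if this brings the level to $n$, then $x$ is replaced by an independent copy of $A_n>0$. A service that starts at level $n$ is an independent copy of $S_n>0$. Put $r_n=\lambda_n/\mu_n$. The \emph{data} of level $n\ge1$ are $r_n$ and the laws of $A_n$ and $S_n$. We allow a capacity $2\le N\le\infty$, imposed by stopping the arrival clock at level $N$.

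Write $h_s(t)=\int_0^te^{sz}\,dz$. Throughout Sections~\ref{model}--\ref{seg} we assume that there are positive constants $\kappa,r_-,r_+,t_1,t_2,b_A,b_S$ for which the following hold at every level $n\ge1$.
\begin{enumerate}
\item[(A1)] $r_-\le r_n\le r_+$, and each of the following events has probability at least $\kappa$:
\[
A_n<r_-t_1,\qquad S_n>t_1+\kappa,\qquad S_n<t_2,\qquad A_n>r_+(t_2+\kappa).
\]
\item[(A2)] $\E[e^{b_A(A_n-t)}\mid A_n>t]\le1/\kappa$ and $\E[e^{b_S(S_n-t)}\mid S_n>t]\le1/\kappa$, for all $t\ge0$ at which they are defined.
\item[(A3)] The increasing function $s\mapsto\E h_s(S_n-A_n/r_n)$ has a zero $\beta_n$. With $\alpha_n=\beta_n/r_n$,
\[
\max(\beta_n,0)\le b_S-\kappa,\qquad\max(-\alpha_n,0)\le b_A-\kappa.
\]
\item[(A4)] Either all the $A_n$ have hazard rates at most $1/\kappa$, or all the $S_n$ do, or all the $A_n$ and $S_n$ have densities at most $e^{-b_At}/\kappa$ and $e^{-b_St}/\kappa$, respectively.
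\end{enumerate}
Condition (A1) lets the queue move in both directions. Condition (A3) is Cram\'er's: $\beta_n$ is the nonzero root of $\E e^{s(S_n-A_n/r_n)}=1$, or is zero if the load $r_n\E S_n/\E A_n$ equals one. The letters $c,C$ denote positive constants, which may change from line to line. They, and the constants in $O(\cdot)$, depend only on the constants in (A1)--(A4).

The factors in \eqref{pn} are defined as follows. Let
\[
\sigma_n=\E e^{-\alpha_nA_n}=\frac1{\E e^{\beta_nS_n}},\qquad\tau_n=\E h_{\beta_n}(S_n),
\]
\[
u_n(y)=\frac{h_{\beta_n}(y)}{\tau_n},\qquad v_n(x)=\frac{h_{-\alpha_n}(x)}{\E h_{-\alpha_n}(A_n)}.
\]
Let $X_n$ and $Y_n$ be positive random variables with densities proportional to
\[
\E[e^{-\alpha_n(A_n-x)};A_n>x]\qquad\text{and}\qquad\E[e^{\beta_n(S_n-y)};S_n>y].
\]
These are the laws $D_{\lambda,F}$ of \cite{OAH}, with the parameter $\lambda$ allowed to have either sign. Finally, let
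\[
\Omega_{j,k}=\E u_k(Y_j)+\E v_k(X_j)-1,\qquad\Omega_n=\Omega_{n,n},\qquad\gamma_n=\frac{\Omega_{n,n+1}}{\Omega_n}-1.
\]
The change of the data is measured by
\begin{align*}
\Delta_n=|r_{n+1}-r_n|&+\sup_{t\ge0}e^{b_At}|P(A_{n+1}>t)-P(A_n>t)|\\
&+\sup_{t\ge0}e^{b_St}|P(S_{n+1}>t)-P(S_n>t)|.
\end{align*}
By (A1) and (A2), $\Delta_n\le C$.

\begin{example}{\bf Special cases}\\
If all $A_n$ and $S_n$ are unit exponential, we have a birth and death process. Then $\sigma_n=r_n$, $\Omega_n=1$ and $\gamma_n=0$, so $p_n$ is the classical product. Unit exponential $A_n$ with $\mu_n=1$ give Mn/Gn/1. Unit exponential $S_n$, with $\lambda_n=1$ and a fixed law for $A_n$, give G/Mn/1. If both laws are fixed, we have the model with state dependent speeds of \cite{AM,KMS}. For any two fixed phase-type laws, (A1)--(A4) hold as soon as $r_n$ is bounded away from zero and infinity.
\end{example}

The process regenerates when a customer arrives at an empty system. We call the queue \emph{recurrent} if a busy period a.s.\ contains finitely many transitions, and \emph{stable} if moreover its mean length is finite. Let $a_n$ be the mean number of transitions $n\to n+1$ in a busy period, with $a_0=1$, and let $T_n$ be the mean time it spends at level $n$. In a stable queue, division by the mean cycle length turns $a_n$ into the rate of these transitions and $T_n$ into the steady state probability $\pi_n$.

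\section{Preliminaries}\label{prelim}

Fix a level and drop its index. Put $B=A/r$, $\xi=S-B$, and
\[
\varphi(s)=\E e^{s\xi},\qquad\chi(s)=\frac{\varphi(s)-1}{s(s-\beta)},\qquad H(w)=\frac{h_\beta(w)}{\tau}\quad(w\in\mathbb R).
\]
The singularities of $\chi$ at $0$ and $\beta$ are removable. Define the commuting operators $\oS\psi(w)=\E\psi(w+S)$ and $\oB\psi(w)=\E\psi(w-B)$. We have $H(w+z)=e^{\beta z}H(w)+H(z)$, $\E H(S)=1$ and $\E H(\xi)=0$. Hence $\E H(-B)=-\sigma$, and for $x,y>0$,
\begin{equation}\label{H}
\begin{aligned}
H(y)&=u(y),&\qquad H(-x/r)&=-\sigma v(x),\\
\oB H(y)&=\sigma(u(y)-1),&\oS H(-x/r)&=1-v(x).
\end{aligned}
\end{equation}
Also $\oB\oS H=H$.

For $\psi$ of locally bounded variation and real $b$, let
\[
\|\psi\|_b=\sup_we^{-bw}|\psi(w)|+\int e^{-bw}\,|d\psi(w)|.
\]
A shift of the argument by $t$ multiplies this norm by $e^{bt}$. Thus $\oS$ and $\oB$ have norms at most $\E e^{bS}$ and $\E e^{-bB}$. Functions $f,g$ on $(0,\infty)$ are extended by zero, and we write $\|f\|_S=\|f\|_{b_S-\kappa/2}$ and $\|g\|_A=\|g\|_{b_A-\kappa/2}$.

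\begin{lemma}\label{data}
We have $\Omega=\chi(\beta)/(\sigma\tau^2)$, and $\sigma,\tau,\Omega\in[c,C]$. Each of $\alpha_n,\beta_n,\sigma_n,\tau_n,\Omega_n$ and $\E Y_n$ changes by $O(\Delta_n)$ from level $n$ to level $n+1$. Moreover,
\[
\|u_n\|_S+\|v_n\|_A\le C,\qquad\|u_{n+1}-u_n\|_S+\|v_{n+1}-v_n\|_A\le C\Delta_n .
\]
\end{lemma}

\begin{proof}
If $\beta\ne0$, then $\tau=(1-\sigma)/(\sigma\beta)$, and integration gives
\[
\E u(Y)=\frac{\sigma^2\beta\,\E[Se^{\beta S}]}{(1-\sigma)^2}-\frac{\sigma}{1-\sigma},\qquad
\E v(X)=\frac1{1-\sigma}-\frac{\beta\,\E[Be^{-\beta B}]}{(1-\sigma)^2}.
\]
Thus $\Omega=\sigma\beta\varphi'(\beta)/(1-\sigma)^2=\chi(\beta)/(\sigma\tau^2)$. If $\beta=0$, then $\Omega$ is half the sum of the squared coefficients of variation of $A$ and $S$, which is the same formula.

Let $F(s)=\E h_s(\xi)$. Then $F'(s)=\E\int_0^\xi ze^{sz}\,dz$ is the mean of a nonnegative variable, and $P(\xi>\kappa)\ge\kappa^2$. So $F'\ge c$ for bounded $s$ in its domain. Since $\chi(\beta)=F'(\beta)$, the two-sided bounds follow from (A1)--(A3).

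For the remaining claims we may assume that $\Delta_n$ is small. Integration by parts and the margin $\kappa$ in (A3) give $F_{n+1}(\beta_n)-F_n(\beta_n)=O(\Delta_n)$. Hence $\beta_{n+1}-\beta_n=O(\Delta_n)$. The other differences are then bounded by the mean value theorem and the same integration by parts.
\end{proof}

The next lemma solves the Poisson equation of the random walk with step $\xi$. The method is the contour shift of renewal theory \cite{Sto}, made uniform as $\beta$ passes through zero.

\begin{lemma}\label{green}
Fix a sufficiently small constant $\delta>0$, and put $b_-=\min(\beta,0)-2\delta$ and $b_+=\max(\beta,0)+2\delta$. Suppose that $\|z\|_b\le C$ for all $b\in[b_--\delta,b_++\delta]$. Then there are functions $P_\pm$ such that
\[
\|P_\pm\|_{b_\pm}\le C,\qquad P_\pm-\oB\oS P_\pm=z,\qquad P_--P_+=KH+K',
\]
where $K,K'$ are numbers of size $O(1)$ and
\[
K=\frac1{\sigma\tau\Omega}\int e^{-\beta w}z(w)\,dw .
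\]
\end{lemma}

\begin{proof}
Take $\delta$ so small that $[b_--\delta,b_++\delta]\subset[-r(b_A-\kappa/2),\,b_S-\kappa/2]$. Consider $s=b+it$ with $b$ in the former interval. By (A2) and (A4), $\xi$ has a density $q$ with $e^{bw}q(w)\le C$. Plancherel's identity gives $\int|\varphi(b+it)|^2dt\le C$. We claim that, for small $\delta$,
\begin{equation}\label{nozero}
|1-\varphi(s)|\ge c\quad\text{if }|t|\ge1,\qquad|\chi(s)|\ge c\quad\text{if }|t|\le1.
\end{equation}

For the first bound, with $\vartheta=\arg\varphi(s)$,
\[
\varphi(b)-|\varphi(s)|=\int(1-\cos(tw-\vartheta))e^{bw}q(w)\,dw .
\]
Half the mass of the bounded density $q$ lies in a fixed interval. The part of that interval where the cosine is close to one has small length, uniformly in $|t|\ge1$. So the integral is at least a constant independent of $\delta$, whereas $\varphi(b)\le1+C\delta$.

If the second bound failed for every $\delta$, there would be a sequence of data and of points $s$, with $\delta\to0$, along which $\chi(s)\to0$. Pass to a subsequence along which $s$, $\beta$ and the law of $\xi$ converge. By the uniform exponential moments, $\varphi$ and $\chi$ converge locally uniformly. The limit law has a density, and $\chi(s)=0$ at a point whose real part lies between $0$ and $\beta$. This point is not real, because on the real line $\chi$ is a second divided difference of the strictly convex $\varphi$. But then $|\varphi(s)|<\varphi(\mathrm{Re}\,s)\le1$, a contradiction. This proves \eqref{nozero}.

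Now set
\[
k_\pm(w)=\frac1{2\pi i}\int_{\mathrm{Re}\,s=b_\pm}e^{-sw}\frac{\varphi(s)^2}{1-\varphi(s)}\,ds .
\]
By \eqref{nozero} and the Riemann--Lebesgue lemma, each line can be moved by $\delta$ either way. Hence $|k_\pm(w)|\le Ce^{-b_\pm w-\delta|w|}$. Since $1/(1-\varphi)=1+\varphi+\varphi^2/(1-\varphi)$, the functions
\[
P_\pm(w)=z(w)+\oB\oS z(w)+\int z(w+t)k_\pm(t)\,dt
\]
solve the equation and obey the norm bound.

The transform $\hat z(s)=\int e^{-sw}z(w)\,dw$ is analytic and bounded between the two lines. By the residue theorem, $P_-(w)-P_+(w)$ is the divided difference of $s\mapsto e^{sw}\hat z(s)/\chi(s)$ at $0$ and $\beta$ (the derivative, if $\beta=0$). This equals $h_\beta(w)\hat z(\beta)/\chi(\beta)+K'$, where $K'$ is the divided difference of $\hat z/\chi$. Cauchy's estimate bounds $K'$, and Lemma~\ref{data} identifies $K$.
\end{proof}

\section{Two-step transitions and an exact recursion}\label{tst}

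Condition on the path of the level up to and including some transition. The amounts consumed so far by the two clocks are then known. Each residual is the excess of some $A_k$ or $S_k$ over a known number, conditioned to be positive, and one of the two has just been drawn. Hence (A2) and (A4) give the following property.
\begin{enumerate}
\item[(R)] Given this path, the residuals $x,y$ are independent, $\E e^{b_Ax}\le C$ and $\E e^{b_Sy}\le C$. Either $x$ has a density at most $Ce^{-b_Ax}$, or $y$ has a density at most $Ce^{-b_Sy}$.
\end{enumerate}
At level $0$ only the moment bound on $x$ is relevant. By (R), the two clocks a.s.\ never expire together.

Following \cite{OAH}, two successive transitions $n-1\to n\to n+1$ form an $n$-two-step up transition, and $n+1\to n\to n-1$ an $n$-two-step down transition. Let $\nu_n$ be the mean number of the former in a busy period, counting the arrival that starts it.

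\begin{lemma}\label{harnack}
For each $n$, the number of transitions $n\to n+1$ in a busy period has a geometric tail bound that does not depend on $N$. In particular, the queue is recurrent if $N<\infty$. In a recurrent queue,
\[
c\max(a_{n-1},a_n)\le\nu_n\le\min(a_{n-1},a_n),\qquad1\le n<N .
\]
\end{lemma}

\begin{proof}
Consider a transition $n-1\to n$ with $n\ge2$ and residual service $y$. Suppose that the amounts drawn from this transition on satisfy $A<r_-t_1$ and $S>t_1+\kappa$. If an arrival comes next, we have a two-step up transition. Otherwise a departure leaves $x<r_-(t_1-y)$. An arrival then returns the queue to level $n$ with residual service above $y+\kappa$. This cannot be repeated once $y\ge t_1$.

By (A1), therefore, with probability at least $c$ an $n$-two-step up transition is completed within $C$ transitions. For $n=1$ this is immediate, as both amounts are fresh. Each two-step transition is counted at most $C$ times, so $\nu_n\ge ca_{n-1}$.

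In the same way, using $t_2$, a transition $n+1\to n$ is followed within $C$ transitions by an $n$-two-step down transition, with probability at least $c$. Stopping the arrival clock at level $N$ only helps. Iterating, the busy period ends within $Cn$ transitions with probability at least $c^n$, which gives the tail bound.

By the RBP, the two kinds of two-step transitions alternate, so a finite busy period contains equally many of each. Hence $\nu_n\ge ca_n$. The upper bound is clear.
\end{proof}

From now on the queue is assumed recurrent, except in Theorem~\ref{stab} and the example after it. Let $U_n(dy)$ be the mean number of transitions $n\to n+1$ in a busy period with residual service in $dy$, where $U_0$ is the law of $S_1$. Let $D_n(dx)$ be the mean number of transitions $n+1\to n$ with residual inter-arrival amount in $dx$. Both measures have mass $a_n$. Thus $U_n/a_n$ and $D_n/a_n$ are the conditional residual distributions at arrivals and at departures. We write $U_nf=\int f\,dU_n$.

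We also need parts of these measures. For finite $1\le l<m\le N$, put $\mathcal D=\{k\le l\}$ and $\mathcal U=\{k\ge m\}$. Let $\nu(l,m)$ be the mean number of up segments in a busy period, that is, of passages from $\mathcal D$ to $\mathcal U$ through the levels in between. By the RBP it is also the mean number of down segments. For $l\le n<m$, let $\hU_n,\hD_n$ count only those transitions before which the last visit to $\mathcal D\cup\mathcal U$ was to $\mathcal D$. Then
\begin{equation}\label{ends}
\hU_l=U_l,\qquad\hD_{m-1}=0,\qquad\hU_n1-\hD_n1=\nu(l,m).
\end{equation}
We call this family the \emph{flow on $[l,m]$}, with \emph{current} $J=\nu(l,m)$. The full family $(U_n,D_n)$ is regarded as the flow on $[0,N]$, with $J=0$.

In either case, a visit to a level $l<n<m$ starts according to the measure
\[
M_n(dx,dy)=P(A_n\in dx)\hU_{n-1}(dy)+\hD_n(dx)P(S_n\in dy).
\]
Following the visit to its end gives
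\begin{equation}\label{level}
\hU_nf+\hD_{n-1}g=\int\big[f(y-x/r_n)+g(x-r_ny)\big]\,M_n(dx,dy)
\end{equation}
for integrable $f,g$ vanishing on $(-\infty,0]$. Define
\[
\hV_n(k)=\hU_nu_k+\hD_n(v_k-1),
\]
and write $V_n(k)$ for the full flow. Since $\hU_n\le U_n$ and $\hD_n\le D_n$, property (R) gives $|\hV_n(k)|\le Ca_n$. Exponential test functions of the kind behind $u_k$ and $v_k$ are familiar from the basic adjoint relationship approach \cite{BDM,Miy}.

\begin{theorem}\label{exact}
For a flow on $[l,m]$ with current $J$,
\begin{equation}\label{rec}
\hV_n(n)=\sigma_n\big(\hV_{n-1}(n)-J\big),\qquad l<n<m .
\end{equation}
For the full flow, $ca_n\le V_n(n)\le Ca_n$ for $1\le n<N$.
\end{theorem}

\begin{proof}
Use the data of level $n$, and take $f=u$ and $g=-\sigma v$ in \eqref{level}. By \eqref{H} the integrand is $H(y-x/r)$, and we obtain
\[
\hU_nu-\sigma\hD_{n-1}v=\sigma\hU_{n-1}(u-1)+\hD_n(1-v).
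\]
This is \eqref{rec}.

For the lower bound, let $U'$ and $D'$ be the parts of $U_n$ and $D_{n-1}$ that come from second steps of $n$-two-step transitions. The same calculation, restricted to visits that start from above, gives $(U_n-U')u-\sigma D'v=D_n(1-v)$. Therefore
\[
V_n(n)=U'u+\sigma D'v ,
\]
and both terms are nonnegative. The mass of $U'$ is $\nu_n\ge ca_n$. By \eqref{level}, (R) and Lemma~\ref{harnack}, $U_n((0,\varepsilon])\le C\varepsilon a_n$. For a small constant $\varepsilon$ we get $U'u\ge u(\varepsilon)\nu_n/2\ge ca_n$.
\end{proof}

\begin{corollary}\label{bv}
For $1\le k<N-1$, $V_k(k+1)=V_k(k)e^{O(\Delta_k)}$. For $1\le m\le n<N$,
\[
\log\frac{a_n}{a_m}=\sum_{k=m+1}^n\log\sigma_k+O\Big(1+\sum_{k=m}^{n-1}\Delta_k\Big).
\]
\end{corollary}

\begin{proof}
Both $V_k(k)$ and $V_k(k+1)=V_{k+1}(k+1)/\sigma_{k+1}$ lie in $[ca_k,Ca_k]$. By Lemma~\ref{data} they differ by $O(\Delta_ka_k)$. Now iterate \eqref{rec}.
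\end{proof}

\section{The conditional residual distributions}\label{resid}

To pass from $\sum\Delta_k$ to $\sum\Delta_k^2$, we show that the residuals at level $n$ are close in law to $X_n$ and $Y_n$. Fix $n\ge1$ and a flow on $[l,m]$. Unindexed symbols refer to the data of level $n$. Let $\cD_k$ be the image of $\hD_k$ under $x\mapsto-x/r$, and put
\[
\mathcal E_k\psi=\hU_k\psi+\cD_{k-1}\psi-\hU_{k-1}\oB\psi-\cD_k\oS\psi .
\]
By \eqref{level}, this vanishes if levels $k$ and $n$ have the same data. Let $d_k$ be the sum of $\Delta_j$ over $\min(k,n)\le j<\max(k,n)$.

\begin{lemma}\label{freeze}
If $l<k<m$ and $-rb_A\le b\le b_S$, then $|\mathcal E_k\psi|\le Cd_ka_k\|\psi\|_b$.
\end{lemma}

\begin{proof}
The measure $\mathcal E_k$ is the difference of two measures of equal mass. By (R) and (A4) they have no atoms, and their tails are $O(a_ke^{-b_St})$ on the right and $O(a_ke^{-rb_A|t|})$ on the left. Integrating by parts, it suffices to show that their distribution functions differ by at most $Cd_ka_ke^{-bt}$ at each $t$. We compare both with the image of $M_k$ under $(x,y)\mapsto y-x/r$.

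First take $\hU_k+\cD_{k-1}$. By \eqref{level}, the difference at $t$ is at most the $M_k$-measure of the wedge
\[
\{x>x_0,\ y>y_0,\ (x-x_0)/(y-y_0)\text{ lies between }r\text{ and }r_k\},
\]
where $(x_0,y_0)=(0,t)$ if $t\ge0$ and $(x_0,y_0)=(r|t|,0)$ if $t<0$. Use (R), integrating first over the coordinate that has a density. The measure of the wedge is at most
\[
C|r_k-r|a_ke^{-b_Ax_0-b_Sy_0}\le Cd_ka_ke^{-bt}.
\]

The second measure arises when $A_k,S_k$ are replaced by $A,S$ in $M_k$. By the definition of $\Delta_j$, this changes the distribution function at $t$ by at most
\[
d_k\int e^{b(y-t)}\,\hU_{k-1}(dy)+d_k\int e^{-b(t+x/r)}\,\hD_k(dx)\le Cd_ka_ke^{-bt}.
\]
\end{proof}

Our errors will be expressed through
\[
\eta_n(l,m)=e^{-c_0(n-l)}+e^{-c_0(m-n)}+\sum_{k\ge1}e^{-c_0|k-n|}\Delta_k ,
\]
where the constant $c_0>0$ is fixed in the next proof. This quantity is small if $n$ is far from both ends and the data change little near $n$. For $l\le n<m$ we have $\Delta_n\le\eta_n(l,m)\le C$.

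\begin{theorem}\label{local}
Consider a flow on $[l,m]$ with current $J$, and let $\max(l,1)\le n<m$. If $\|f\|_S\le1$ and $\|g\|_A\le1$, then
\[
\Big|\hU_nf-\frac{\hV_n(n)}{\Omega_n}\E f(Y_n)\Big|+\Big|\hD_ng-\frac{\hV_n(n)}{\Omega_n}\E g(X_n)\Big|\le C\big(\eta_n(l,m)a_n+J\big).
\]
\end{theorem}

\begin{proof}
We sum $\mathcal E_k\psi_k$ over a window around $n$, with test functions for which nearly everything cancels. Suppose that $\psi_n,\psi_{n+1}$ satisfy
\begin{equation}\label{half}
(1-\oB\oS)\psi_{n+1}=0\ \text{ on }(0,\infty),\qquad(1-\oB\oS)\psi_n=0\ \text{ on }(-\infty,0).
\end{equation}
For $j\ge1$ put $\psi_{n+1+j}=\oS^j\psi_{n+1}$ and $\psi_{n-j}=\oB^j\psi_n$. Let
\[
I_k=\hU_k(\psi_k-\oB\psi_{k+1})+\cD_k(\psi_{k+1}-\oS\psi_k).
\]
The measure $\hU_k$ lives on $(0,\infty)$ and $\cD_k$ on $(-\infty,0)$, so \eqref{half} gives $I_k=0$ for $k\ne n$. Hence, for $1\le L\le\min(n-l,m-1-n)$,
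\begin{equation}\label{sum}
\sum_{k=n-L+1}^{n+L}\mathcal E_k\psi_k=I_n+(\hU_{n+L}-\cD_{n+L}\oS)\psi_{n+L}+(\cD_{n-L}-\hU_{n-L}\oB)\psi_{n-L+1}.
\end{equation}

\emph{Test functions for $f$.} Apply Lemma~\ref{green} to $z=1_{(-\infty,0)}\oS f$. Its hypothesis holds because $\|z\|_{b_S-\kappa/2}\le C$ and $z$ vanishes on the right. Take $\psi_n=f+\oB P_+$ and $\psi_{n+1}=P_-$. Then $(1-\oB\oS)\psi_{n+1}=z$ and $(1-\oB\oS)\psi_n=f-\oB(\oS f-z)$, so \eqref{half} holds. By \eqref{H},
\begin{align*}
I_n&=\hU_nf-\hU_n\oB(KH+K')+\cD_n(KH+K')\\
&=\hU_nf-K\sigma\big(\hV_n(n)-J\big)-K'J .
\end{align*}
Here $\int e^{-\beta w}z(w)\,dw=\E\int_0^Se^{\beta(S-y)}f(y)\,dy=\tau\E f(Y)$, so $K\sigma=\E f(Y)/\Omega$.

\emph{Test functions for $g$.} Put $\tilde g(w)=g(-rw)$, so that $\|\tilde g\|_{-r(b_A-\kappa/2)}\le1$. Apply Lemma~\ref{green} to $z=1_{(0,\infty)}\oB\tilde g$, and take $\psi_n=P_+$ and $\psi_{n+1}=\tilde g+\oS P_-$. Again \eqref{half} holds, and
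\begin{align*}
I_n&=-\hU_n(KH+K')+\hD_ng+\cD_n\oS(KH+K')\\
&=\hD_ng-K\hV_n(n)-K'J .
\end{align*}
Now $\int e^{-\beta w}z(w)\,dw=r^{-1}\E\int_0^Ae^{-\alpha(A-x)}g(x)\,dx=\sigma\tau\E g(X)$, so $K=\E g(X)/\Omega$.

\emph{The estimate.} It remains to show that $|I_n|\le C\eta_n(l,m)a_n$ in both cases. The function $\psi_{n+1}$ is a sum of at most two terms, each bounded in some norm $\|\cdot\|_b$ with $b\le\beta-\delta$. The same holds for $\psi_n$ with $b\ge\beta+\delta$. All these exponents lie in $[-rb_A,b_S]$. Write $\|\psi_k\|$ for the sum of the corresponding norms of the terms of $\psi_k$.

Each of $S$ and $B$ lies in $[\kappa,C]$ with probability at least $\kappa/2$. So there is a constant $c_0>0$ such that
\[
\sigma\E e^{(\beta-\delta)S}\le e^{-2c_0},\qquad\sigma^{-1}\E e^{-(\beta+\delta)B}\le e^{-2c_0}.
\]
It follows that $\|\psi_k\|\le C\sigma^{n-k}e^{-2c_0|k-n|}$.

Let $L$ be the largest integer in $[0,\min(n-l,m-1-n)]$ with $\sum_{|j-n|<L}\Delta_j\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. By maximality, either the window reaches an end or $\sum_{|j-n|\le L}\Delta_j>\varepsilon_0$. In both cases
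\begin{equation}\label{L}
e^{-c_0L}\le C\eta_n(l,m).
\end{equation}
If $L=0$, the theorem follows from \eqref{L}, since its left side is $O(a_n)$. Otherwise, for $\varepsilon_0$ small enough, Lemma~\ref{data} and Corollary~\ref{bv} give $a_k\le Ca_n\sigma^{k-n}e^{c_0|k-n|}$ for $n-L<k\le n+L$. Thus
\[
a_k\|\psi_k\|\le Ca_ne^{-c_0|k-n|}
\]
in this range. By Lemma~\ref{freeze}, the left side of \eqref{sum} is at most $Ca_n\sum_kd_ke^{-c_0|k-n|}\le Ca_n\eta_n(l,m)$ in absolute value. By (R) and Lemma~\ref{harnack}, the last two terms of \eqref{sum} are $O(a_ne^{-c_0L})$. Now \eqref{L} completes the proof.
\end{proof}

Taking the full flow, first with $f=1$ and then with indicator functions, gives the following.

\begin{corollary}\label{res}
For $1\le n<N$, $V_n(n)=\Omega_na_ne^{O(\eta_n(0,N))}$. Moreover, uniformly in $t$,
\[
\Big|\frac{U_n((t,\infty))}{a_n}-P(Y_n>t)\Big|+\Big|\frac{D_n((t,\infty))}{a_n}-P(X_n>t)\Big|\le C\eta_n(0,N).
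\]
\end{corollary}

\section{The product formula}\label{prod}

\begin{theorem}\label{product}
Consider a recurrent queue satisfying (A1)--(A4), and write $\eta_k=\eta_k(0,N)$. For $1\le m\le n<N$,
\begin{equation}\label{fine}
\Big|\log\frac{a_n}{a_m}-\log\frac{p_n}{p_m}\Big|\le C\Big(\eta_m+\eta_n+\sum_{k=m}^{n-1}\Delta_k\eta_k\Big)
\end{equation}
and
\begin{equation}\label{time}
\Big|\log\frac{\mu_nT_n}{\tau_na_n}\Big|\le C\eta_n .
\end{equation}
In particular, \eqref{main} holds for $1\le n<N$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{local} at level $k$ to $u_{k+1}-u_k$ and $v_{k+1}-v_k$, whose norms are $O(\Delta_k)$. For any flow, with $\eta_k$ taken on the interval of that flow, this gives
\begin{equation}\label{step}
\hV_k(k+1)=(1+\gamma_k)\hV_k(k)+O\big(\Delta_k(\eta_ka_k+J)\big).
\end{equation}
For the full flow, $V_k(k+1)/V_k(k)=e^{O(\Delta_k)}$ by Corollary~\ref{bv}. As $\Delta_k\le\eta_k$, taking logarithms and using \eqref{rec} yields
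\[
\log\frac{V_{k+1}(k+1)}{V_k(k)}=\log\sigma_{k+1}+\gamma_k+O(\Delta_k\eta_k).
\]
Sum over $m\le k<n$ and use Corollary~\ref{res} at both ends. This proves \eqref{fine}. For \eqref{main}, take $m=1$, note that $a_1/p_1\in[c,C]$, and use $2\Delta_j\Delta_k\le\Delta_j^2+\Delta_k^2$.

To prove \eqref{time}, count the service performed at level $n$. With $\iota(y)=y$,
\begin{equation}\label{work}
\mu_nT_n=U_{n-1}\iota+a_n\E S_n-U_n\iota .
\end{equation}
This is at most $Ca_n$. It is also at least $ca_n$. Indeed, a two-step up transition consumes a whole amount $A_n$ at level $n$, and a two-step down transition a whole $S_n$. One of these has a bounded density, so at most $C\varepsilon a_n$ of the $\nu_n$ corresponding amounts are below $\varepsilon$ on average. This settles $n=1$, since $\eta_1\ge c$.

For $n\ge2$, \eqref{fine} and Lemma~\ref{data} give $a_{n-1}=a_n(\sigma_n^{-1}+O(\eta_n))$. By Theorem~\ref{local}, both $U_{n-1}\iota/a_{n-1}$ and $U_n\iota/a_n$ equal $\E Y_n+O(\eta_n)$. Integration gives $(\sigma_n^{-1}-1)\E Y_n+\E S_n=\tau_n$. So \eqref{work} equals $a_n(\tau_n+O(\eta_n))$, and \eqref{time} follows.
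\end{proof}

When only the speeds depend on the level, the factors $e^{\gamma_k}$ telescope.

\begin{corollary}\label{speeds}
If the laws of $A_n$ and $S_n$ do not depend on $n$, then Theorem~\ref{product} holds with $p_n$ replaced by
\[
\Omega_n^{-1/2}\prod_{k=1}^n\sigma_k .
\]
\end{corollary}

\begin{proof}
In this case
\[
\E u_k(Y_j)=\frac1{\tau_j\tau_k}\,\E\iint_{s,t>0,\ s+t<S}e^{\beta_js+\beta_kt}\,ds\,dt .
\]
This is a symmetric function of $(\beta_j,\beta_k)$ with bounded second derivatives. The same is true of $\E v_k(X_j)$ as a function of $(\alpha_j,\alpha_k)$. Hence $2\Omega_{k,k+1}=\Omega_k+\Omega_{k+1}+O(\Delta_k^2)$, and so $\gamma_k=\frac12\log(\Omega_{k+1}/\Omega_k)+O(\Delta_k^2)$.
\end{proof}

\begin{example}\label{large}{\bf A large buffer}\\
Suppose that $N<\infty$ and $\Delta_k\le M/N$ for all $k$, as happens when the data are a Lipschitz function of $k/N$. If $m$ and $n$ are at least $c_0^{-1}\log N$ away from $0$ and $N$, then
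\[
\frac{\pi_n}{\pi_m}=\frac{\tau_np_n/\mu_n}{\tau_mp_m/\mu_m}\,\big(1+O_M(1/N)\big).
\]
The error is relative, although the ratio itself may be exponentially small in $N$.
\end{example}

\section{Segment rates and stability}\label{seg}

The RBP equates the rates of up and down segments but does not evaluate them. For a birth and death process, $1/\nu(l,m)=\sum_{k=l}^{m-1}1/a_k$, as for resistors in series. The next theorem extends this rule, with conductances $\Omega_ka_k$.

\begin{theorem}\label{series}
Consider a recurrent queue satisfying (A1)--(A4). For finite $1\le l<m\le N$, the mean number $\nu=\nu(l,m)$ of up segments satisfies
\begin{equation}\label{res-law}
\Big|1-\nu\sum_{k=l}^{m-1}\frac1{\Omega_ka_k}\Big|\le C\sum_{k=l}^{m-1}\eta_k(l,m)\Big(\Delta_k+\frac{\nu}{a_k}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Take the flow on $[l,m]$, write $\eta_k=\eta_k(l,m)\ge\eta_k(0,N)$, and put $Q_k=\hV_k(k)/V_k(k)$. By Theorem~\ref{exact}, $|Q_k|\le C$ and
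\[
Q_{k+1}=\frac{\hV_k(k+1)-\nu}{V_k(k+1)},\qquad l\le k<m-1 .
\]
Applying \eqref{step} to this flow and to the full flow gives
\[
\hV_k(k+1)=Q_kV_k(k+1)+O\big(\Delta_k(\eta_ka_k+\nu)\big).
\]
By Corollaries~\ref{bv} and~\ref{res}, $V_k(k+1)=\Omega_ka_ke^{O(\eta_k)}$. Therefore
\[
Q_k-Q_{k+1}=\frac{\nu}{\Omega_ka_k}+O\Big(\eta_k\Big(\Delta_k+\frac\nu{a_k}\Big)\Big).
\]
By \eqref{ends}, both $D_l-\hD_l$ and $\hU_{m-1}$ have mass $\nu$. Whether a transition is counted in them is decided by the past path of the level, so (R) applies. Hence $Q_l=1+O(\nu/a_l)$ and $Q_{m-1}=O(\nu/a_{m-1})$. Now sum over $k$, and note that $\eta_l,\eta_{m-1}\ge c$.
\end{proof}

\begin{example}{\bf Switching between congestion regimes}\\
In Example~\ref{large}, let $l$ and $m$ be separated by rarely visited levels. Specifically, assume $a_k\ge N\min_{l\le j<m}a_j$ for all $k\in[l,m)$ within $c_0^{-1}\log N$ of $l$ or $m$. Since $\nu\le\min_{l\le j<m}a_j$, Theorem~\ref{series} gives, as $N\to\infty$,
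\[
\frac1{\nu(l,m)}=\big(1+O_M(1/N)\big)\sum_{k=l}^{m-1}\frac1{\Omega_ka_k}.
\]
Together with Theorem~\ref{product}, this gives both the exponent and the prefactor of the switching probability $\nu(l,m)/a_l$, for $l,m$ away from $0$ and $N$ as in Example~\ref{large}.
\end{example}

We can now extend the classification of birth and death processes \cite{KM}.

\begin{theorem}\label{stab}
Assume (A1)--(A4), $N=\infty$ and $\sum_k\Delta_k^2<\infty$.
\begin{enumerate}
\item[(i)] The queue is recurrent if and only if $\sum_n1/p_n=\infty$.
\item[(ii)] It is stable if and only if it is recurrent and $\sum_np_n/\mu_n<\infty$.
\item[(iii)] If it is stable, then $\pi_n\mu_n/(\tau_np_n)$ tends to a finite positive limit.
\end{enumerate}
If the two laws do not depend on the level, $p_n$ may be replaced by $\prod_{k\le n}\sigma_k$ in (i) and (ii).
\end{theorem}

\begin{proof}
Put $\eta_k^0=\sum_je^{-c_0|j-k|}\Delta_j$. Then $\eta_k^0\to0$ and $\sum_k\Delta_k\eta_k^0<\infty$.

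For (i), impose the capacity $m$. The resulting queue is recurrent, and by \eqref{main} its ratios $a_k/p_k$ are bounded above and below uniformly in $k<m$ and in $m$. Let $W=\sum_{k=l}^{m-1}1/(\Omega_ka_k)$, and fix $l$ large. For all $m>l$, the right side of \eqref{res-law} is then at most $\frac12+C\nu W$. Since $\nu\le a_k$, it is also at most $C+\frac12\nu W$. Hence $c\le\nu W\le C$. So $\nu\to0$ as $m\to\infty$ if and only if $\sum1/p_n=\infty$.

Let $q_m$ be the probability that a busy period reaches $m$. It is not affected by the capacity, and by Lemma~\ref{harnack} the original queue is recurrent if and only if $q_m\to0$. Let $Z$ be the number of transitions $l\to l+1$ in a busy period. The number of up segments is zero if $m$ is not reached, and lies between $1$ and $Z$ otherwise. Thus
\[
q_m\le\nu\le(q_m\E Z^2)^{1/2}.
\]
By Lemma~\ref{harnack}, $\E Z^2$ is bounded in $m$. This proves (i).

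If the original queue is recurrent, \eqref{fine} shows that $\log(a_n/p_n)$ is a Cauchy sequence. With \eqref{time}, this gives (ii) and (iii). The last statement follows from the proof of Corollary~\ref{speeds}.
\end{proof}

For fixed laws satisfying the assumptions, the theorem covers every monotone sequence $r_n$, and every sequence whose distances from a constant are square summable. When the laws vary, the $\gamma_k$ cannot be dropped. Their sum around a closed loop of data need not vanish, in the manner of a geometric phase \cite{Ber}.

\begin{example}{\bf Load one at every level}\\
Let $\lambda_n=\mu_n=1$. Let $\theta_n=\pm n^{1/3}$, with the same sign for all $n$, and put $m_n=e^{\cos\theta_n}$. Let $A_n$ be exponential with mean $m_n$. Let $S_n$ be exponential with probability $\omega_n$ and Erlang with two phases otherwise, with mean $m_n$ in both cases. Then $\beta_n=0$, $\sigma_n=1$ and $\Omega_n=(3+\omega_n)/4$. Choose $\omega_n$ so that $1/\Omega_n=(7+\sin\theta_n)/6$.

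The assumptions hold with small $b_A,b_S$, and $\Delta_n=O(n^{-2/3})$. Here $\Omega_{n,n+1}+1=(\Omega_n+1)m_n/m_{n+1}$, so
\[
\gamma_n=\Big(1+\frac1{\Omega_n}\Big)\Big(\frac{m_n}{m_{n+1}}-1\Big)=\frac{13+\sin\theta_n}{6}\,\sin\theta_n\,(\theta_{n+1}-\theta_n)+O(n^{-4/3}).
\]
Summing gives $\log p_n=\theta_n/12+O(1)$. The two queues run through the same loop of critically loaded data, in opposite directions. With the minus sign the queue is stable, and with the plus sign it is not even recurrent.
\end{example}

\section{The G/Mn/1 queueing model}\label{gm}

Let the inter-arrival times have distribution $G$ on $(0,\infty)$, with Laplace--Stieltjes transform $G^*$ and finite mean $1/\lambda$. Let $\mu_n$ be the service rates. For $\mu_n\ne\lambda$, the number $\sigma_n$ is the root other than one of $\sigma=G^*(\mu_n(1-\sigma))$, and
\[
\Omega_n=\frac{1+\mu_n\,(G^*)'(\mu_n(1-\sigma_n))}{1-\sigma_n}.
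\]
Under (A1)--(A4) and recurrence, Corollary~\ref{speeds} estimates the arrival probabilities without the recursion of \cite{OAH}. Corollary~\ref{res} supplies an approximate starting point for that recursion: if $\mu_n>\lambda$, the distribution called $R_n$ there is within $C\eta_n(0,\infty)$ of $D_{\mu_n(1-\sigma_n),G}$.

We now show that a better choice of local factors cannot reduce the order of the error. For a root of unity $\zeta\ne\pm1$, consider the periodic rates
\begin{equation}\label{per}
\mu_n=\mu\big(1+\varepsilon(\zeta^n+\zeta^{-n})\big),\qquad\mu>\lambda,
\end{equation}
with $N=\infty$. If $G$ satisfies (A2) for some $b_A>0$, then (A1)--(A4) hold uniformly for small $\varepsilon$. Also $\Delta_n=O(\varepsilon)$, so \eqref{main} allows an error of $O(\varepsilon^2)$ per level.

\begin{theorem}\label{sharp}
Suppose that $G$ is not exponential. Let $d\ge0$, and let $\Phi$ be a real, twice continuously differentiable function of $2d+1$ variables near $(\mu,\dots,\mu)$. Then there are a root of unity $\zeta\ne\pm1$ and a number $c_1>0$ such that, for the rates \eqref{per} and all small $\varepsilon>0$,
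\[
\lim_{n\to\infty}\frac1n\Big|\log a_n-\sum_{k=1}^n\Phi(\mu_{k-d},\dots,\mu_{k+d})\Big|\ge c_1\varepsilon^2 .
\]
\end{theorem}

\begin{proof}
In this proof the constants may depend on $G,\mu,\Phi$ and $\zeta$. Put $\Lambda(\omega)=G^*(\mu(1-\omega))$. This is a probability generating function with a fixed point $\sigma\in(0,1)$, and $\Lambda'(\sigma)<1$. Hence $\sigma$ is the only zero of $\Lambda(\omega)-\omega$ in $|\omega|\le\sigma$, and it is simple.

For a sequence $x$, let $(\mathsf Tx)_n=x_{n+1}$ and $(\mathsf Lx)_n=\mu_nx_n-\mu_{n+1}x_{n+1}$. Between arrivals, the distribution of the level evolves at levels $n\ge1$ by $e^{-t\mathsf L}$. With $x_n=a_{n-1}$, the balance equations of the chain embedded at arrivals therefore read $(G^*(\mathsf L)-\mathsf T)x=0$ at all $n\ge1$.

Let $\zeta$ have order $p$. For $\omega$ near $\sigma$ and $j$ modulo $p$, put $\omega_j=\omega\zeta^j$, $s_j=\mu(1-\omega_j)$ and $e_j=(\omega_j^n)_n$. Then
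\[
\mathsf Te_j=\omega_je_j,\qquad\mathsf Le_j=s_je_j+\varepsilon(s_{j+1}e_{j+1}+s_{j-1}e_{j-1}).
\]
On the span of the $e_j$, the matrix $G^*(\mathsf L)-\mathsf T$ is analytic in $(\omega,\varepsilon)$, because $\mathrm{Re}\,s_j>0$. At $(\sigma,0)$ it is diagonal, and only its diagonal entry $j=0$ vanishes. Expand it to second order and eliminate the other coordinates. Writing $G^*[\,\cdot\,]$ for divided differences, we find that the matrix is singular exactly when
\begin{equation}\label{schur}
\Lambda(\omega)-\omega+\varepsilon^2\sum_{j=\pm1}s_0s_j\Big(G^*[s_0,s_0,s_j]-\frac{G^*[s_0,s_j]^2}{\Lambda(\omega_j)-\omega_j}\Big)+O(\varepsilon^3)=0 .
\end{equation}
This equation has a unique root $\omega(\varepsilon)$ near $\sigma$, which is real by conjugation symmetry. Its null vector is close to $e_0$, so it can be taken to be $\omega(\varepsilon)^n$ times a positive periodic sequence. This vector is summable over $n\ge1$, so the balance equation at level $0$ follows from the others. It thus gives the stationary distribution of the embedded chain, and $n^{-1}\log a_n\to\log\omega(\varepsilon)$.

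At $\omega=\sigma$ we have $G^*[s_0,s_j]=(\Lambda(\omega_j)-\omega_j)/(s_j-s_0)-1/\mu$. The large bracket in \eqref{schur} then simplifies to
\[
\frac{1+\Lambda'(\sigma)}{\mu(s_j-s_0)}-\frac1{\mu^2(\Lambda(\omega_j)-\omega_j)} .
\]
Also $\sum_{j=\pm1}s_j/(s_j-s_0)=1+1/\sigma$ for every $\zeta$. Hence, with $\Psi(\omega)=(1-\omega)/(\Lambda(\omega)-\omega)$,
\[
\log\omega(\varepsilon)=\log\sigma+\varepsilon^2\big(k_1+k_2\,\mathrm{Re}\,\Psi(\sigma\zeta)\big)+O(\varepsilon^3),
\]
where $k_1$ and $k_2\ne0$ do not depend on $\zeta$.

On the other hand, Taylor's formula shows that the mean of $\Phi(\mu_{k-d},\dots,\mu_{k+d})$ over a period is $\Phi(\mu,\dots,\mu)+\varepsilon^2\,\mathrm{Re}\,\Pi(\zeta)+o(\varepsilon^2)$, where $\Pi$ is a fixed real polynomial.

Suppose that the theorem fails. Then the two expansions agree for all $\zeta$. So $\mathrm{Re}\,\Psi$ agrees with the real part of a polynomial on a dense subset of the circle $|\omega|=\sigma$. Now $\Psi(\omega)-k_3/(\sigma-\omega)$ is analytic on the closed disc for a suitable real $k_3$, and $1/(\sigma-\omega)$ has constant real part on the circle. By the maximum principle, $\Psi(\omega)$ equals $k_3/(\sigma-\omega)$ plus a polynomial. This identity continues analytically along the negative axis.

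As $\omega\to-\infty$ we have $\Lambda(\omega)\to0$, so $\Psi(\omega)=1-1/\omega+o(1/\omega)$. This forces $\Psi(\omega)=1+1/(\sigma-\omega)$, that is, $\Lambda(\omega)=\sigma/(1+\sigma-\omega)$. Then $G$ is exponential, a contradiction.
\end{proof}

\section{Summary}\label{summ}

Under (A1)--(A4), a recurrent Gn/Gn/1 queue obeys an exact first order recursion, whose terms are positive sums over two-step transitions. Solving it gives a birth and death product formula with a quadratic error, together with estimates of the conditional residual distributions and of the segment rates. For square summable changes of the data, it gives necessary and sufficient tests for recurrence and stability.

The assumptions exclude heavy tails and unbounded ratios of speeds, and we do not identify the limit in Theorem~\ref{stab}(iii). Nor do we give a stability test when $\sum\Delta_k^2=\infty$. Theorem~\ref{sharp} shows that in this range no product of smooth local factors gives even the correct exponential rate in general.

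\end{document}
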